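\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\TT}{\mathcal{T}_2}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\wC}{\mathrm{wC}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\allowdisplaybreaks

\title[Sharp Helly constants for weak centroids]{Sharp Helly constants for weak centroids and the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49Q22, 60E15, 60G42, 52A35}
\keywords{Weak centroid, Convex order, Riesz interpolation, Dimension-free Helly theorem}

\begin{document}

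\begin{abstract}
The weak centroid problem has value zero if some measure lies above the first $M$ given measures and below the remaining ones in convex order. We ask how large the value can be if such a measure is only known to exist for every $k$ of the first $M$. For the quadratic cost we find the best bound, relative to the variance, that is independent of the dimension and of the number of measures. We obtain it exactly for every $k$, and it does not tend to zero as $k$ grows. As a consequence, measures with a common mean have a greatest lower bound in convex order up to a weak transport cost of $4/27$ times the variance. This constant is sharp already for two measures.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{From pairwise order to interpolation}
Denote by $\mathcal P_2(\RR^d)$ the probability measures with finite second moment, and by $W_2$ their Wasserstein distance. For $X\sim\mu$ put $\Var(\mu)\coloneqq\EE|X-\EE X|^2$. The quadratic \textit{barycentric cost} of Gozlan, Roberto, Samson and Tetali \cite{GRST} is
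\begin{gather*}
\TT(\nu|\mu)\coloneqq\inf_{X\sim\mu,\ Z\sim\nu}\EE\big|X-\EE[Z|X]\big|^2 .
\end{gather*}
We write $\mu\cx\nu$ if $\int\varphi\,\mathrm d\mu\leq\int\varphi\,\mathrm d\nu$ for all convex $\varphi$. By Strassen's theorem \cite{St}, this holds exactly when some coupling satisfies $\EE[Z|X]=X$. The cost $\TT$ measures how far the relation is from holding:

\begin{thm}\cite[Prop 1.1]{GJ}, \cite[Thm 2.1]{ACJ}\label{projthm}
For $\mu,\nu\in\mathcal P_2(\RR^d)$,
\begin{gather*}
\TT(\nu|\mu)=\min_{\eta\cx\nu}W_2^2(\mu,\eta).
\end{gather*}
\end{thm}

Take integers $1\leq M<N$, measures $\mu_1,\dots,\mu_N\in\mathcal P_2(\RR^d)$, and positive weights $\lambda_1,\dots,\lambda_N$ with sum one. Building on Agueh and Carlier \cite{AC} and on Cazelles, Tobar and Fontbona \cite{CTF}, Krannich \cite{Kr} introduced the two-sided \textit{weak centroid problem}
\begin{gather}\label{wC}
\wC(\mu_1,\dots,\mu_N)\coloneqq\inf_{\nu\in\mathcal P_2(\RR^d)}\ \sum_{i=1}^M\lambda_i\TT(\nu|\mu_i)+\sum_{j=M+1}^N\lambda_j\TT(\mu_j|\nu).
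\end{gather}
He works on a compact convex domain and allows other exponents; Remark \ref{domainrmk} comments on both points. By \cite[Prop 2.2]{Kr}, the value vanishes exactly when there is an \textit{interpolant}, that is, a measure $\nu$ with
\begin{gather}\label{interp}
\mu_i\cx\nu\cx\mu_j\qquad\text{for all }i\leq M<j.
\end{gather}

A necessary condition for \eqref{interp} is that $\mu_i\cx\mu_j$ for all $i\leq M<j$. On the line it is also sufficient, since the measures with a given mean form a lattice \cite{KR}. M\"uller and Scarsini \cite{MS} showed that the lattice property fails for $d\geq2$, and Bertschinger and Rauh \cite{BR} treat the same failure for the Blackwell order. These results are qualitative. More recently, Bo{\l}botowski \cite{Bo} studied common upper bounds of least variance, and \cite{CM} estimates the distance from a Gaussian measure to the common lower bounds of several measures. None of these works says how large \eqref{wC} can be for pairwise ordered data, or what is gained by testing more than two measures at a time.

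The second question is of Helly type, because each $i\leq M$ confines an interpolant to a convex set of measures. For convex sets in Euclidean space, Adiprasito, B\'ar\'any, Mustafa and Terpai proved a dimension-free result (see \cite{Iv} for Banach spaces):

\begin{thm}\cite[Thm 1.2]{ABMT}\label{hellythm}
Let $K_1,\dots,K_M\subset\RR^d$ be convex and $k\leq M$. If every $k$ of these sets have a common point in the unit ball, then some point has squared distance at most $1/k$ from each of them.
\end{thm}

One might therefore expect \eqref{wC} to be of order $1/k$ times the variance when all subfamilies of size $k$ have an interpolant. We show that this is false and compute the true constants.

\subsection{Notation, results and outline}
We write $[N]\coloneqq\{1,\dots,N\}$. Indices $i\leq M$ are called \textit{lower} and indices $j>M$ \textit{upper}. The total lower weight is $\Lambda\coloneqq\lambda_1+\dots+\lambda_M\in(0,1)$. For $\mathcal B\subset\mathcal P_2(\RR^d)$ let
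\begin{gather*}
\mathcal D(\mathcal B)\coloneqq\{\nu:\nu\cx\eta\text{ for all }\eta\in\mathcal B\}.
\end{gather*}

\begin{definition}
Let $k\geq1$. Non-empty families $\mathcal A,\mathcal B\subset\mathcal P_2(\RR^d)$ are \textit{$k$-compatible} if any $k$ or fewer members of $\mathcal A$ have a common upper bound in $\mathcal D(\mathcal B)$. We call $\mu_1,\dots,\mu_N$ $k$-compatible if $\{\mu_1,\dots,\mu_M\}$ and $\{\mu_{M+1},\dots,\mu_N\}$ are.
\end{definition}

Thus $1$-compatibility is pairwise order. For $m,b,\theta\in[0,1]$ we abbreviate
\begin{gather}\label{agD}
a\coloneqq m+\frac{1-m}{k},\qquad g\coloneqq1-\theta b-(1-\theta)m,\qquad D\coloneqq\theta ab+(1-\theta)m^2,
\end{gather}
and we define
\begin{gather}\label{kappa}
\Phi(m,b,\theta)\coloneqq\frac{ab\,g^2}{\Lambda^{-1}+(1-\Lambda)^{-1}D},\qquad
\kappa_k(\Lambda)\coloneqq\max_{m,b\in[0,1]}\ \min_{\theta\in[0,1]}\Phi(m,b,\theta).
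\end{gather}

\begin{thm}\label{mainthm}
Let $k\geq1$ and $\Lambda\in(0,1)$.
\begin{enumerate}
\item If $\mu_1,\dots,\mu_N\in\mathcal P_2(\RR^d)$ are $k$-compatible and the total lower weight is $\Lambda$, then
\begin{gather*}
\wC(\mu_1,\dots,\mu_N)\leq\kappa_k(\Lambda)\min_{j>M}\Var(\mu_j).
\end{gather*}
\item The constant is optimal. For every $\varepsilon>0$ there are $d$, $M$ and $k$-compatible, finitely supported measures $\mu_1,\dots,\mu_{2M}$ on the unit ball of $\RR^d$ such that, for $\lambda_i=\Lambda/M$ and $\lambda_j=(1-\Lambda)/M$,
\begin{gather*}
\wC(\mu_1,\dots,\mu_{2M})\geq\kappa_k(\Lambda)-\varepsilon.
\end{gather*}
\end{enumerate}
\end{thm}

The sequence $\kappa_k(\Lambda)$ is non-increasing, and Lemma \ref{endslma} gives
\begin{gather}\label{ends}
\kappa_1(\Lambda)=\max_{0\leq m\leq1}\frac{\Lambda(1-\Lambda)m(1-m)^2}{1-\Lambda+\Lambda m},\qquad
\lim_{k\to\infty}\kappa_k(\Lambda)=\max_{0\leq m\leq1}\frac{\Lambda(1-\Lambda)m^2(1-m)^2}{1-\Lambda+\Lambda m^2}.
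\end{gather}
For $\Lambda=\frac12$ these numbers are about $0.0567$ and $0.0255$. Since the limit is positive, Theorem \ref{hellythm} has no counterpart for the convex order with any rate of decay.

Our second result keeps the upper constraints exact and controls every lower measure individually. Put
\begin{gather*}
c_k\coloneqq\max_{0\leq m\leq1}m(1-m)^2\Big(m+\frac{1-m}{k}\Big),
\end{gather*}
so that $c_1=\frac4{27}$, $c_2\approx0.101$, and $c_k$ decreases to $\frac1{16}$.

\begin{thm}\label{hardthm}
If $\mathcal A,\mathcal B\subset\mathcal P_2(\RR^d)$ are $k$-compatible, there is $\nu\in\mathcal D(\mathcal B)$ with
\begin{gather*}
\sup_{\mu\in\mathcal A}\TT(\nu|\mu)\leq c_k\inf_{\eta\in\mathcal B}\Var(\eta).
\end{gather*}
No smaller constant works in all dimensions, even if $\mathcal A$ is finite and $\mathcal B$ consists of two measures.
\end{thm}

Taking $k=1$ and $\mathcal A=\mathcal D(\mathcal B)$ gives the exact size of the failure found in \cite{MS}:

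\begin{cor}
Let $\mathcal B\subset\mathcal P_2(\RR^d)$ be a non-empty family with a common mean. Then $\mathcal B$ has a lower bound $\nu$ such that every other lower bound $\mu$ satisfies
\begin{gather*}
\TT(\nu|\mu)\leq\frac4{27}\inf_{\eta\in\mathcal B}\Var(\eta).
\end{gather*}
Among dimension-free constants, $\frac4{27}$ is optimal already for two measures.
\end{cor}

Section 2 collects facts about $\TT$ and $\kappa_k$. Section 3 proves the upper bounds. There we build a competitor from the local interpolants and estimate its cost by an inequality for two non-commuting contractions. Section 4 constructs the extremal families. Section 5 drops the compatibility assumption and compares \eqref{wC} with the pairwise costs $\TT(\mu_j|\mu_i)$. Two computations are deferred to the appendix.

\section{Preliminaries on the cost and the constants}

\begin{lma}\label{basiclma}
Let $\mu,\nu,\eta\in\mathcal P_2(\RR^d)$ and $\emptyset\neq\mathcal B\subset\mathcal P_2(\RR^d)$.
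\begin{enumerate}
\item $\TT(\,\cdot\,|\mu)$ is convex under mixtures, and its square root is $1$-Lipschitz for $W_2$.
\item $\TT(\eta|\mu)^{1/2}\leq\TT(\nu|\mu)^{1/2}+\TT(\eta|\nu)^{1/2}$.
\item $\mathcal D(\mathcal B)$ is convex and $W_2$-compact.
\end{enumerate}
\end{lma}
\begin{proof}
Mixing couplings with first marginal $\mu$ averages their conditional means, which gives the convexity in (1). Now glue a coupling $(X,Z)$ to a coupling $(Z,Y)$, conditionally independently given $Z$. Then $\EE[Z|X]-\EE[Y|X]$ equals both $\EE[Z-Y|X]$ and $\EE\big[Z-\EE[Y|Z]\,\big|X\big]$. The first expression gives the Lipschitz bound and the second gives (2).

For (3), testing with the convex functions $(|x|^2-C)_+$ shows that second moments are uniformly integrable on $\mathcal D(\mathcal B)$. The set is closed because $\nu\mapsto\int\varphi\,\mathrm d\nu$ is $W_2$-lower semicontinuous for convex $\varphi$. Its convexity is clear.
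\end{proof}

\begin{lma}\label{endslma}
The constant $\kappa_k(\Lambda)$ is non-increasing in $k$, satisfies \eqref{ends}, and is at most $\Lambda c_k$. For $k=1$ the maximum in \eqref{kappa} is attained with $m=b\in(0,1)$.
\end{lma}
\begin{proof}
Monotonicity holds because $\Phi$ is non-decreasing in $a$. Let $u=\max(m,b)$. Choose $\theta=1$ if $b\geq m$, and $\theta=0$ otherwise. Then $g=1-u$, so $\Phi\leq\Lambda ab(1-u)^2\leq\Lambda c_k$.

For $k=1$ we have $a=1$, so $\Phi(m,b,1)$ does not depend on $m$. If $m=b$, it is the minimum over $\theta$. This proves the claims about $\kappa_1$.

As $k\to\infty$, $\Phi$ converges uniformly to the function obtained by putting $a=m$. For that function, the choice of $\theta$ above gives $\Phi(m,b,\theta)\leq\Phi(u,u,\theta)$, and $\Phi(u,u,\theta)$ does not depend on $\theta$. This proves the second formula in \eqref{ends}.
\end{proof}

For $k\geq2$ we need the first-order conditions at the saddle point. They are derived in the appendix.

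\begin{lma}\label{saddlelma}
Let $k\geq2$. There is $(m,b,\theta)\in(0,1)^3$ with $b<m<\sqrt{ab}$ and
\begin{gather*}
\kappa_k(\Lambda)=\Phi(m,b,\theta)=\min_{[0,1]}\Phi(m,b,\cdot\,).
\end{gather*}
With $t\coloneqq1-\frac1k$, $\theta'\coloneqq\frac{1-\theta}{t}$, $\alpha\coloneqq\frac{\kappa_k(\Lambda)}{\Lambda}$ and $\beta\coloneqq\frac{\kappa_k(\Lambda)}{1-\Lambda}$, this point satisfies
\begin{align}
abg^2&=\alpha+\beta\theta ab+\beta(1-\theta)m^2,\label{S0}\\
g^2&=\theta(\beta+2bg),\label{Sb}\\
\theta b^2g&=\theta'(abg+\beta m).\label{Sm}
\end{align}
\end{lma}

\section{A competitor and the upper bounds}

Our competitor mixes two measures of $\mathcal D(\mathcal B)$ and then displaces the mixture slightly. The first is obtained by conditioning a random local interpolant on one upper variable. The second is a randomly chosen lower measure. The mixing weight is the number $\theta$ from Lemma \ref{saddlelma} if $k\geq2$, and $\theta\coloneqq1$ if $k=1$. The cost is controlled by the following inequality.

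\begin{lma}\label{oplma}
Let $P:H_0\to H$ and $R:H_1\to H$ be linear contractions between real Hilbert spaces. Let $Q$ be bounded and self-adjoint on $H_0$ with $P^*P=\frac1k+(1-\frac1k)Q$. If $k=1$, assume that $P$ is the identity. For $y\in H_1$ put $x\coloneqq P^*Ry$ and
\begin{gather*}
e\coloneqq x-\theta P^*RR^*Ry-(1-\theta)Qx,\\
G\coloneqq\theta P^*RR^*P+(1-\theta)Q^2,\qquad L\coloneqq\Lambda^{-1}+(1-\Lambda)^{-1}G.
\end{gather*}
Then $\langle L^{-1}e,e\rangle\leq\kappa_k(\Lambda)\|y\|^2$.
\end{lma}
\begin{proof}
If $k=1$, then $e=R(1-R^*R)y$ and $G=RR^*$. Hence $\langle L^{-1}e,e\rangle=\langle\phi(R^*R)y,y\rangle$ with
\begin{gather*}
\phi(b)=\frac{b(1-b)^2}{\Lambda^{-1}+(1-\Lambda)^{-1}b},
\end{gather*}
and $\phi\leq\kappa_1(\Lambda)$ on $[0,1]$ by \eqref{ends}.

Let $k\geq2$, with the constants from Lemma \ref{saddlelma}. It suffices to prove that
\begin{gather*}
\Delta\coloneqq\alpha\|f\|^2+\beta\langle Gf,f\rangle+\|y\|^2-2\langle f,e\rangle\geq0\qquad\text{for all }f\in H_0.
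\end{gather*}
Indeed, $\alpha+\beta G=\kappa_k(\Lambda)L$, so the choice $f=L^{-1}e/\kappa_k(\Lambda)$ then gives the claim. Put
\begin{gather*}
u\coloneqq Pf,\qquad v\coloneqq Ry,\qquad w\coloneqq v-bg\,u,\\
p\coloneqq(P^*P-a)f,\qquad q\coloneqq gR^*u-y,\qquad z\coloneqq\theta(RR^*-b)u+\theta'Pp.
\end{gather*}
We have $1-P^*P=t(1-Q)$ and $g=\theta(1-b)+\theta'(1-a)$. Therefore
\begin{align*}
\langle f,e\rangle&=\theta\langle(1-RR^*)u,v\rangle+\theta'\langle(1-PP^*)u,v\rangle\\
&=g\langle R^*u,y\rangle-\langle z,w\rangle-bg\langle z,u\rangle.
\end{align*}
From $Qf=mf+p/t$ and $\|u\|^2=a\|f\|^2+\langle p,f\rangle$ we also obtain
\begin{align*}
\langle Gf,f\rangle&=\theta\|R^*u\|^2+(1-\theta)m^2\|f\|^2+2\theta'm\langle p,f\rangle+\frac{\theta'}{t}\|p\|^2,\\
\langle z,u\rangle&=\theta\|R^*u\|^2-\theta ab\|f\|^2+(\theta'a-\theta b)\langle p,f\rangle+\theta'\|p\|^2.
\end{align*}
Insert these three identities into $\Delta$. The coefficient of $\|R^*u\|^2$ is $g^2$ by \eqref{Sb}. The coefficient of $\|f\|^2$ vanishes by \eqref{S0} and \eqref{Sb}, and that of $\langle p,f\rangle$ vanishes by \eqref{Sm}. The coefficient of $\|p\|^2$ is
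\begin{gather*}
\gamma\coloneqq\theta'\Big(\frac\beta t+2bg\Big)\geq\frac{\theta'g^2}{\theta}.
\end{gather*}
Thus $\Delta=\gamma\|p\|^2+\|q\|^2+2\langle z,w\rangle$. Now use $g(RR^*-b)u=Rq+w$, and complete the squares in $p$ and $q$. Since $P$ and $R$ are contractions,
\begin{align*}
\Delta&=\gamma\|p\|^2+2\theta'\langle Pp,w\rangle+\|q\|^2+\frac{2\theta}{g}\langle Rq,w\rangle+\frac{2\theta}{g}\|w\|^2\\
&\geq\Big(\frac{2\theta}{g}-\frac{\theta^2}{g^2}-\frac{(\theta')^2}{\gamma}\Big)\|w\|^2
\geq\frac{\theta}{g^2}\,(2g-\theta-\theta')\,\|w\|^2.
\end{align*}
Finally, \eqref{Sm} gives $\theta'a\leq\theta b$ and \eqref{Sb} gives $2\theta b\leq g$. Hence $\theta+\theta'=g+\theta b+\theta'a\leq2g$, and $\Delta\geq0$.
\end{proof}

\begin{prop}\label{upperprop}
Let $\{\mu_1,\dots,\mu_M\}$ and $\mathcal B$ be $k$-compatible. Let $\eta\in\mathcal B$ and $\Lambda\in(0,1)$, and let $(w_i)_{i\in[M]}$ be a probability vector. Then there are $\nu_0\in\mathcal D(\mathcal B)$ and $\nu\in\mathcal P_2(\RR^d)$ with
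\begin{gather}\label{upper}
\Lambda\sum_{i=1}^Mw_i\TT(\nu|\mu_i)+(1-\Lambda)W_2^2(\nu,\nu_0)\leq\kappa_k(\Lambda)\Var(\eta).
\end{gather}
\end{prop}
\begin{proof}
All the given measures have the same mean, which we take to be zero.

\textit{(1) The coupling.} For every non-empty $S\subset[M]$ with $|S|\leq k$, choose $\nu_S\in\mathcal D(\mathcal B)$ dominating $\mu_i$ for all $i\in S$. Fix martingale couplings from each such $\mu_i$ to $\nu_S$, and from $\nu_S$ to $\eta$. For $k=1$ take $\nu_{\{i\}}=\mu_i$ with the identity coupling.

Let $I=(I_1,\dots,I_k)$ have independent entries with law $(w_i)$. Given $I$, draw $Z$ from $\nu_S$, where $S=\{I_1,\dots,I_k\}$. Given $(I,Z)$, draw $X_1,\dots,X_k,Y$ independently from the fixed couplings, so that $X_l\sim\mu_{I_l}$ and $Y\sim\eta$ given $I$. Put $\xi_l\coloneqq(I_l,X_l)$ and $\mathcal G\coloneqq\sigma(\xi_1,\dots,\xi_k,Z)$. The joint law of $(\xi_1,\dots,\xi_k,Z,Y)$ is invariant under permutations of the $\xi_l$, and
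\begin{gather*}
\EE[Y|\mathcal G]=Z,\qquad\EE[Z|\xi_l]=X_l.
\end{gather*}
Moreover, $Y$ is independent of $I_1$, and so is $\xi_2$ if $k\geq2$.

\textit{(2) The operators.} Let $H_0=L^2(\law(\xi_1))$, $H=L^2(\mathcal G)$ and $H_1=L^2(\eta)$, all with values in $\RR^d$. Define
\begin{gather*}
Pf\coloneqq\frac1k\sum_{l=1}^kf(\xi_l),\qquad Rh\coloneqq\EE[h(Y)|\mathcal G],\qquad(Qf)(\xi_1)\coloneqq\EE[f(\xi_2)|\xi_1].
\end{gather*}
If $k=1$, put $Q=0$, identify $H$ with $H_0$, and omit all terms below that carry the factor $1-\theta$. Permutation invariance shows that the assumptions of Lemma \ref{oplma} hold, and that $(P^*Rh)(\xi_1)=\EE[h(Y)|\xi_1]$. We apply the lemma with $y=\mathrm{id}$. Then $Ry=Z$, $x(\xi_l)=X_l$ and $\|y\|^2=\Var(\eta)$.

\textit{(3) The competitor.} Put
\begin{gather*}
f\coloneqq L^{-1}e,\qquad h\coloneqq\frac{R^*Pf}{1-\Lambda},\qquad\psi\coloneqq\frac{Qf}{1-\Lambda}.
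\end{gather*}
Using an independent coin, define
\begin{gather*}
(W_0,W)\coloneqq\begin{cases}
\big(\EE[Z|Y],\ \EE[Z|Y]+h(Y)\big)&\text{with probability }\theta,\\
\big(X_2,\ X_2+\psi(\xi_2)\big)&\text{with probability }1-\theta.
\end{cases}
\end{gather*}
Let $\nu_0$ and $\nu$ be the laws of $W_0$ and $W$. Then $\nu_0\cx\law(Z)\in\mathcal D(\mathcal B)$, and
\begin{gather*}
W_2^2(\nu,\nu_0)\leq\theta\|h\|^2+(1-\theta)\|\psi\|^2=\frac{\langle Gf,f\rangle}{(1-\Lambda)^2}.
\end{gather*}
The variable $W$ is independent of $I_1$. So, given $I_1=i$, the pair $(X_1,W)$ couples $\mu_i$ with $\nu$. Furthermore,
\begin{gather*}
X_1-\EE[W|\xi_1]=\Big(e-\frac{Gf}{1-\Lambda}\Big)(\xi_1)=\frac{f(\xi_1)}{\Lambda}.
\end{gather*}
Hence $\sum_iw_i\TT(\nu|\mu_i)\leq\|f\|^2/\Lambda^2$. The left side of \eqref{upper} is therefore at most $\langle Lf,f\rangle=\langle L^{-1}e,e\rangle$, and Lemma \ref{oplma} finishes the proof.
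\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}(1)]
Apply Proposition \ref{upperprop} with $w_i=\lambda_i/\Lambda$, and with $\eta$ an upper measure of least variance. By Theorem \ref{projthm}, $\TT(\mu_j|\nu)\leq W_2^2(\nu,\nu_0)$ for every $j>M$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{hardthm}]
Fix $\mu_1,\dots,\mu_M\in\mathcal A$, $\eta\in\mathcal B$ and a probability vector $(w_i)$. By Lemma \ref{basiclma}(1), the Cauchy--Schwarz inequality and Lemma \ref{endslma}, the measure $\nu_0$ in \eqref{upper} satisfies
\begin{gather*}
\sum_iw_i\TT(\nu_0|\mu_i)\leq\frac{\kappa_k(\Lambda)}{\Lambda(1-\Lambda)}\Var(\eta)\leq\frac{c_k}{1-\Lambda}\Var(\eta).
\end{gather*}
Let $\Lambda\to0$ and take the infimum over $\eta$. This shows that the minimum of $\sum_iw_i\TT(\,\cdot\,|\mu_i)$ over $\mathcal D(\mathcal B)$ is at most $C\coloneqq c_k\inf_{\mathcal B}\Var$.

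By Lemma \ref{basiclma} and the minimax theorem \cite{Si}, some $\nu\in\mathcal D(\mathcal B)$ then satisfies $\TT(\nu|\mu_i)\leq C$ for all $i\in[M]$. So the compact sets $\{\nu\in\mathcal D(\mathcal B):\TT(\nu|\mu)\leq C\}$, for $\mu\in\mathcal A$, have the finite intersection property. Hence they have a common element.
\end{proof}

\section{Extremal families}

We record the required order relations in a graph and pass to its $\mathbb Z/2$-homology cover. Each measure lives on one fibre of the cover. The local relations survive, but no choice of one point in each fibre keeps many of the chosen points close together. Homology covers were used to construct Hilbert space embeddings by Arzhantseva, Guentner and \v Spakula \cite{AGS}. Uniform measures on cosets of linear codes appear in the work of Khot and Naor \cite{KN} on transportation cost. The additional ingredient here is an edge labelling that makes the martingale identities hold exactly.

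\subsection{The construction}
Fix $k\leq M<N$ and rational numbers $r,s\in(0,1)$. Put $m\coloneqq r^2$, take $a$ from \eqref{agD}, and put $b\coloneqq s^2a$ and $\rho\coloneqq sa=\sqrt{ab}$. We assume that $b\leq m\leq\rho$, so that
\begin{gather}\label{chain}
\rho^2\leq b\leq m\leq\rho<1.
\end{gather}
A \textit{block with mean $\tau$} is a random vector that is uniformly distributed on those elements of $\{-1,1\}^n$ whose entries have average $\tau$. We choose $n$ so that $m+4/n\leq r$, and so that $n(1-\tau)/2$ is an even integer for all $\tau\in\{r\}\cup\frac sk\mathbb Z$. There are arbitrarily large such $n$. Then $n$ is even, and the entries of each block used below have product $1$.

The graph has as vertices the indices in $[N]$ and the $k$-element sets $S\subset[M]$. Its edges come in bundles of $n$ parallel edges. Each bundle is labelled by the entries of a block.
\begin{itemize}
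\item For each $S$ and $i\in S$, a \textit{lower bundle} joins $S$ to $i$. It is labelled by a block $\sigma^{S,i}$ with mean $r$. These blocks are independent.
\item For each $S$, each $j>M$ and each $\ell=(\ell_i)_{i\in S}\in[n]^S$, an \textit{upper bundle} joins $S$ to $j$. Given all lower labels, the upper bundles are labelled by independent blocks with means
\begin{gather*}
\tau^{S,\ell}\coloneqq\frac sk\sum_{i\in S}\sigma^{S,i}_{\ell_i}.
\end{gather*}
\end{itemize}
Write $\bE$ for expectation over the labels. We identify $\RR^d$ with the space of real functions of the labels, equipped with the inner product $\langle\phi,\phi'\rangle=\bE[\phi\phi']$.

For a set $F$ of edges, let $\chi_F\in\RR^d$ be the product of its labels, and let $\partial F$ be the set of vertices of odd degree in $F$. Denote symmetric difference by $+$. Then $\chi_F$ is a unit vector and $\langle\chi_F,\chi_{F'}\rangle=\bE\chi_{F+F'}$.

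Fix a vertex $v_0$, and define the fibre over a vertex $v$ by
\begin{gather*}
\mathcal F_v\coloneqq\{F:\partial F=\{v\}+\{v_0\}\}.
\end{gather*}
The fibres are non-empty because the graph is connected. Adding an edge from $u$ to $v$ maps $\mathcal F_u$ bijectively onto $\mathcal F_v$. With $F_v$ uniform on $\mathcal F_v$, we set
\begin{gather}\label{examples}
\mu_i\coloneqq\law(\rho\chi_{F_i})\quad(i\leq M),\qquad\mu_j\coloneqq\law(\chi_{F_j})\quad(j>M).
\end{gather}
These measures are finitely supported in the unit ball, so their variances are at most $1$.

\begin{lma}
The measures \eqref{examples} are $k$-compatible.
\end{lma}
\begin{proof}
Fix $S$. Let $F\in\mathcal F_S$ and $\ell\in[n]^S$ be independent and uniform, and consider the random vector $Z\coloneqq\chi_F\,\tau^{S,\ell}\in\RR^d$.

For $j>M$, let $e$ be a uniform edge of the upper bundle indexed by $(S,j,\ell)$. Then $Y\coloneqq\chi_{F+\{e\}}$ has law $\mu_j$. The labels of that bundle have average exactly $\tau^{S,\ell}$, so $\EE[Y|F,\ell]=Z$. Hence $\law(Z)\cx\mu_j$.

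For $i\in S$, obtain $F'$ from $F$ by adding edge number $\ell_i$ of the bundle from $S$ to $i$. Then $F'$ is uniform on $\mathcal F_i$ and independent of $\ell$, and
\begin{gather*}
Z=\chi_{F'}\,\frac sk\Big(1+\sum_{i'\in S\setminus\{i\}}\sigma^{S,i}_{\ell_i}\sigma^{S,i'}_{\ell_{i'}}\Big).
\end{gather*}
Averaging over $\ell$ gives $\EE[Z|F']=\frac sk\big(1+(k-1)r^2\big)\chi_{F'}=\rho\chi_{F'}$. Hence $\mu_i\cx\law(Z)$.
\end{proof}

\subsection{Inner products}
Let $F$ be an edge set with $\partial F\subset[N]$. Write $F(S)$ for its edges at the vertex $S$, and put $\partial_SF\coloneqq\partial(F(S))$. This is a subset of $S\cup\{M+1,\dots,N\}$ of even size. The map $\partial_S$ is additive, and $\partial F=\sum_S\partial_SF$. We call $S$ \textit{active} for $F$ if $\partial_SF\neq\emptyset$. Labels at different sets $S$ are independent, so
\begin{gather}\label{factor}
\bE\chi_F=\prod_S\bE\chi_{F(S)}.
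\end{gather}
A \textit{mixed pair} consists of one lower and one upper index. A \textit{lower pair} consists of two lower indices. The next estimate is proved in the appendix.

\begin{lma}\label{corrlma}
If $\partial F\subset[N]$ and $S$ is active for $F$, then
\begin{gather*}
|\bE\chi_{F(S)}|\leq\frac4n+\begin{cases}
\rho&\text{if }\partial_SF\text{ is a mixed pair},\\
m&\text{if }\partial_SF\text{ is a lower pair},\\
b&\text{otherwise}.
\end{cases}
\end{gather*}
\end{lma}

We single out three kinds of edge sets. The set $F$ is
\begin{itemize}
\item \textit{short} if it has exactly one active set;
\item \textit{of type I} if it has exactly two active sets, and their boundaries $\partial_SF$ are a lower pair and a mixed pair;
\item \textit{of type II} if it has exactly two active sets, and neither boundary is a lower pair.
\end{itemize}

\begin{lma}\label{typelma}
Suppose that $F$ is not short.
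\begin{enumerate}
\item If $\partial F$ is a mixed pair, then $|\bE\chi_F|\leq\rho m+16/n$. Unless $F$ is of type I, even $|\bE\chi_F|\leq\rho b+16/n$.
\item If $\partial F$ is a lower pair, then $|\bE\chi_F|\leq\rho^2+16/n$. Unless $F$ is of type II, even $|\bE\chi_F|\leq m^2+16/n$.
\end{enumerate}
\end{lma}
\begin{proof}
There are at least two active sets. We apply Lemma \ref{corrlma} to at most four factors in \eqref{factor} and bound the others by $1$. This causes a total error of at most $16/n$, which we suppress. We use \eqref{chain} throughout.

(1) Three or more active sets give the bound $\rho^3\leq\rho b$. Suppose there are two. If one boundary is neither a mixed nor a lower pair, the bound is $\rho b$. Otherwise the parity of the number of upper indices forces type I, and the bound is $\rho m$.

(2) Any two active sets give the bound $\rho^2$. If there are exactly two and one boundary is a lower pair, the other boundary contains no upper index, so the bound is $m^2$. If there are exactly three, parity prevents all boundaries from being mixed pairs, so the bound is $\rho^2m\leq m^2$. Four or more give $\rho^4\leq m^2$.
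\end{proof}

\begin{lma}\label{countlma}
Choose any $F_v\in\mathcal F_v$ for each $v\in[N]$, and put $F_{uv}\coloneqq F_u+F_v$.
\begin{enumerate}
\item For distinct $u,v\in[N]$, there are at most $2k$ lower indices $i$ such that $F_{iu}$ and $F_{iv}$ are both short.
\item For $i'\leq M<j$, there are at most $4k$ lower indices $i$ such that $F_{ij}$ is of type I and $F_{ii'}$ is of type II.
\end{enumerate}
\end{lma}
\begin{proof}
(1) Let $i$ be such an index. Then $F_{uv}=F_{iu}+F_{iv}$ has at most two active sets. The active set $S$ of $F_{iu}$ has $\partial_SF_{iu}=\{i,u\}$, so $i\in S$. Since $\partial_SF_{iv}$ is either empty or $\{i,v\}$, the set $S$ is active for $F_{uv}$. Thus every such $i$ lies in one of at most two fixed sets of size $k$.

(2) Let $i$ be such an index. Then $F_{ji'}$ has at most four active sets. Let $S$ be the set for which $\partial_SF_{ij}$ is a lower pair. This pair and a mixed pair add up to $\{i,j\}$, so it contains $i$, and hence $i\in S$. Since $\partial_SF_{ii'}$ is not a lower pair, $S$ is active for $F_{ji'}$. Thus every such $i$ lies in one of at most four fixed sets of size $k$.
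\end{proof}

\subsection{Optimality of the constants}
Below, $o(1)$ denotes quantities that tend to zero as $M,n\to\infty$ with $k,r,s,\Lambda$ fixed, uniformly in all other choices.

\begin{proof}[Proof of Theorem \ref{mainthm}(2)]
Take $N=2M$.

\textit{(1) A pointwise estimate.} For any choice of $F_v\in\mathcal F_v$, put
\begin{gather*}
U\coloneqq\frac1M\sum_{i\leq M}\chi_{F_i},\qquad V\coloneqq\frac1M\sum_{j>M}\chi_{F_j}.
\end{gather*}
Let $q_i$ be the fraction of upper indices $j$ for which $F_{ij}$ is short. Counting common neighbours as in \cite{KST}, Lemma \ref{countlma}(1) gives $\frac1M\sum_iq_i^2\leq(2k+1)/M$. So the fraction of pairs $(i,j)$ with $F_{ij}$ short is $o(1)$. The same argument applies to pairs $(i,i')$.

Let $1-\theta$ be the fraction of pairs $(i,j)$ with $F_{ij}$ of type I. Applying Lemma \ref{countlma}(2) to a uniform triple $(i,i',j)$ shows that the fraction of pairs $(i,i')$ with $F_{ii'}$ of type II is at most $\theta+4k/M$. The pairs with $i=i'$ contribute $1/M$ to $|U|^2$. Lemma \ref{typelma} now yields, with $g$ and $D$ from \eqref{agD},
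\begin{gather}\label{UV}
\langle U,V\rangle\leq\rho(1-g)+o(1),\qquad|U|^2\leq D+o(1).
\end{gather}

\textit{(2) Testing a competitor.} Let $Z\sim\nu$ be arbitrary. Take any couplings of $Z$ with $X_i\sim\mu_i$ and with $Y_j\sim\mu_j$, and glue them conditionally independently given $Z$. Put
\begin{gather*}
E_-\coloneqq\frac1M\sum_{i\leq M}\EE\big|X_i-\EE[Z|X_i]\big|^2,\qquad E_+\coloneqq\frac1M\sum_{j>M}\EE\big|Z-\EE[Y_j|Z]\big|^2.
\end{gather*}
Choosing one representative for each atom, we write $X_i=\rho\chi_{F_i}$ and $Y_j=\chi_{F_j}$. Conditional independence gives
\begin{gather}\label{split}
\rho-\EE\langle\chi_{F_i},Y_j\rangle=\EE\big\langle\chi_{F_i},X_i-\EE[Z|X_i]\big\rangle+\EE\big\langle\chi_{F_i},Z-\EE[Y_j|Z]\big\rangle.
\end{gather}
We average over $i$ and $j$ and apply the Cauchy--Schwarz inequality:
\begin{align*}
\rho-\EE\langle U,V\rangle&\leq E_-^{1/2}+\big(\EE|U|^2\big)^{1/2}E_+^{1/2}\\
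&\leq\big(\Lambda E_-+(1-\Lambda)E_+\big)^{1/2}\Big(\frac1\Lambda+\frac{\EE|U|^2}{1-\Lambda}\Big)^{1/2}.
\end{align*}
The number $\theta$ in \eqref{UV} is now random. Since $g$ and $D$ are affine in $\theta$, the bounds \eqref{UV} hold in expectation with $\theta$ replaced by $\EE\theta\in[0,1]$. As $\rho^2=ab$, we conclude that
\begin{gather*}
\wC(\mu_1,\dots,\mu_{2M})\geq\min_{\theta\in[0,1]}\Phi(m,b,\theta)-o(1).
\end{gather*}

\textit{(3) The parameters.} For $k\geq2$, the maximizer in Lemma \ref{saddlelma} satisfies the strict inequalities $b<m<\sqrt{ab}$. It can therefore be approximated using admissible rational $r$ and $s$. For $k=1$, Lemma \ref{endslma} allows us to take $r=s$, which is always admissible. Continuity of $\min_\theta\Phi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of optimality in Theorem \ref{hardthm}]
Take $N=M+2$, $\mathcal A=\{\mu_1,\dots,\mu_M\}$ and $\mathcal B=\{\mu_{M+1},\mu_{M+2}\}$. Every $\nu\in\mathcal D(\mathcal B)$ is concentrated on the intersection $K$ of the convex hulls of the two upper supports. We claim that, for any choice of $F_i\in\mathcal F_i$ and with $U$ as above,
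\begin{gather}\label{twoupper}
\langle U,z\rangle\leq\rho m+o(1)\qquad\text{for all }z\in K.
\end{gather}

Put $\delta\coloneqq M^{-1/3}$. Say that $F\in\mathcal F_j$ \textit{covers} $i$ if $F+F_i$ is short. For each of the two upper indices $j$ separately, select elements of $\mathcal F_j$ one at a time, as long as one can be found that covers at least $\delta M$ indices not covered before. This stops after at most $1/\delta$ steps. Let $C_j$ be the set of covered indices.

By Lemma \ref{countlma}(1), $|C_{M+1}\cap C_{M+2}|\leq2k/\delta^2=o(M)$. Split the indices outside this intersection into two sets $G_{M+1}$ and $G_{M+2}$ with $G_j\cap C_j=\emptyset$. Every $F\in\mathcal F_j$ covers fewer than $\delta M$ elements of $G_j$, so Lemma \ref{typelma}(1) gives
\begin{gather*}
\sum_{i\in G_j}\langle\chi_{F_i},\chi_F\rangle\leq\delta M+|G_j|\Big(\rho m+\frac{16}{n}\Big).
\end{gather*}
By convexity, the same bound holds with any $z\in K$ in place of $\chi_F$. Adding the two bounds proves \eqref{twoupper}.

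Now couple $Z\sim\nu$ with each $X_i=\rho\chi_{F_i}\sim\mu_i$. Then
\begin{gather*}
\frac1M\sum_{i\leq M}\EE\big\langle\chi_{F_i},X_i-\EE[Z|X_i]\big\rangle=\rho-\EE\langle U,Z\rangle\geq\rho(1-m)-o(1).
\end{gather*}
Hence $\max_i\TT(\nu|\mu_i)\geq ab(1-m)^2-o(1)$. Choose $r$ so that $m$ is close to the maximizer in the definition of $c_k$, and choose $s$ slightly below $\sqrt{m/a}$. Then $b\leq m\leq\rho$, and $ab(1-m)^2$ is as close to $c_k$ as we wish.
\end{proof}

\begin{rmk}\label{domainrmk}
In \cite{Kr} the competitors are restricted to a compact convex set $\Omega$ that carries the data. This can only increase the value, so Theorem \ref{mainthm}(2) holds with $\Omega$ the unit ball. The measure in Theorem \ref{hardthm} is always carried by $\Omega$, so the restricted value of $k$-compatible data is at most $\Lambda c_k\min_j\Var(\mu_j)$. The displaced measure in Proposition \ref{upperprop} may leave $\Omega$, and we claim the upper bound with $\kappa_k(\Lambda)$ only on $\RR^d$.

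The failure of the Helly property holds for every exponent $p\geq1$. Indeed, the right side of \eqref{split} is bounded by the $L^1$-norms of the two residuals, and its average is at least $\rho(1-m)-o(1)$. With $N=2M$ and the parameters $r,s$ from the last proof, this is close to $\sqrt{c_k}\geq\frac14$. We do not determine the optimal constants for $p\neq2$, or in a fixed dimension $d\geq2$.
\end{rmk}

\section{The pairwise estimate}

The quadratic Wasserstein centroid value lies between $\frac12\sum_{u,v}\lambda_u\lambda_vW_2^2(\mu_u,\mu_v)$ and twice that number. By Theorem \ref{mainthm}, no such comparison holds for \eqref{wC}. It does hold up to an additive term, whose optimal size comes from the case $k=1$. Put $w_i\coloneqq\lambda_i/\Lambda$ for $i\leq M$ and $w_j\coloneqq\lambda_j/(1-\Lambda)$ for $j>M$.

\begin{thm}
For arbitrary $\mu_1,\dots,\mu_N\in\mathcal P_2(\RR^d)$ let
\begin{gather*}
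\mathsf T\coloneqq\sum_{i\leq M<j}w_iw_j\TT(\mu_j|\mu_i),\qquad\mathsf V\coloneqq\sum_{j>M}w_j\Var(\mu_j).
\end{gather*}
Then
\begin{gather*}
\sqrt{\Lambda(1-\Lambda)\mathsf T}\leq\sqrt{\wC(\mu_1,\dots,\mu_N)}\leq\sqrt{\mathsf T}+\sqrt{\kappa_1(\Lambda)\mathsf V},
\end{gather*}
and $\kappa_1(\Lambda)$ cannot be replaced by a smaller dimension-free constant.
\end{thm}
\begin{proof}
Lemma \ref{basiclma}(2) gives
\begin{gather*}
\Lambda(1-\Lambda)\TT(\mu_j|\mu_i)\leq\Lambda\TT(\nu|\mu_i)+(1-\Lambda)\TT(\mu_j|\nu),
\end{gather*}
and averaging proves the lower bound. Optimality follows from Theorem \ref{mainthm}(2), where $\mathsf T=0$.

For the upper bound, let $\xi=(I,X)$, where $I$ has law $(w_i)$ and $X\sim\mu_I$ given $I$. Given $I=i$, couple $X$ with $Y_j\sim\mu_j$ optimally for $\TT(\mu_j|\mu_i)$. Put $R_jh\coloneqq\EE[h(Y_j)|\xi]$ and $e_j\coloneqq X-\EE[Y_j|\xi]$, so that $\sum_jw_j\|e_j\|^2=\mathsf T$.

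Fix an upper index $J$. Apply Lemma \ref{oplma} with $k=1$, $R=R_J$ and $y=\mathrm{id}-\EE Y_J$. Put $f_J\coloneqq L^{-1}e$ and $h_J\coloneqq R_J^*f_J/(1-\Lambda)$. The lemma states that
\begin{gather}\label{fJ}
\Lambda\|f_J/\Lambda\|^2+(1-\Lambda)\|h_J\|^2\leq\kappa_1(\Lambda)\Var(\mu_J).
\end{gather}
Let $\nu_J$ be the law of $W\coloneqq\EE[X|Y_J]+h_J(Y_J)$, which is independent of $I$. Since $R_J$ and $R_J^*$ fix constants,
\begin{gather*}
X-\EE[W|\xi]=(1-R_JR_J^*)e_J+\frac{f_J}{\Lambda}.
\end{gather*}
For each $j>M$, let $Y_j'$ have the same conditional law as $Y_j$ given $\xi$, and let it be conditionally independent of $Y_J$. Then $W-\EE[Y_j'|Y_J]=(R_J^*e_j+h_J)(Y_J)$. Consequently,
\begin{gather*}
\sum_iw_i\TT(\nu_J|\mu_i)\leq\big(\|e_J\|+\|f_J/\Lambda\|\big)^2,\qquad\TT(\mu_j|\nu_J)\leq\big(\|e_j\|+\|h_J\|\big)^2.
\end{gather*}
Insert $\nu_J$ into \eqref{wC} and average over $J$ with the weights $w_J$. Minkowski's inequality and \eqref{fJ} give the upper bound.
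\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{saddlelma}}
Let $(m,b)$ maximize $\min_\theta\Phi$. The maximum is positive, so $0<b<1$ and $m<1$. In particular $a>m$ and $g>0$.

As a function of $\theta$, $\Phi$ is the square of a positive affine function divided by a positive affine function. It is therefore strictly convex or affine, and it is constant only if both $g$ and $D$ are constant. That would force $m=b$ and $ab=m^2$, which contradicts $a>m$ and $b>0$. So the minimizer $\theta$ is unique.

By Danskin's theorem \cite{Da}, the minimum of a smooth function over a compact parameter set is differentiable wherever the minimizer is unique, and its gradient is the partial gradient at that minimizer. If $\theta=1$, then $\partial_m\Phi>0$, because $k\geq2$. If $\theta=0$, then $\partial_b\Phi>0$. Both cases contradict maximality. Hence $\theta\in(0,1)$ and $\partial_\theta\Phi=0$.

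The function $\Psi\coloneqq abg^2-\alpha-\beta D$ equals $\Phi-\kappa_k(\Lambda)$ times a positive smooth function. At our point $\Psi=0$, which is \eqref{S0}. The condition $\partial_\theta\Psi=0$ reads
\begin{gather*}
2abg(m-b)=\beta(ab-m^2).
\end{gather*}
If $m\leq b$, the left side would be non-positive and the right side positive. Thus $m>b$, and then $ab>m^2$.

In particular, $(m,b)$ is an interior point, so the other two derivatives vanish:
\begin{align*}
0=\partial_b\Psi&=a\big(g^2-2\theta bg-\beta\theta\big),\\
0=\partial_m\Psi&=tb\big(g^2-\beta\theta\big)-2(1-\theta)(abg+\beta m).
\end{align*}
The first equation is \eqref{Sb}. Inserting it into the second gives \eqref{Sm}.\qed

\subsection{Proof of Lemma \ref{corrlma}}
\textit{(1) One block.} Let $\sigma$ be a block with mean $\tau$. Each entry has expectation $\tau$, and
\begin{gather}\label{twopoint}
\bE[\sigma_1\sigma_2]=\tau^2-\frac{1-\tau^2}{n-1}\leq\tau^2.
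\end{gather}
We claim that
\begin{gather}\label{block}
\Big|\bE\prod_{l\in A}\sigma_l\Big|\leq\tau^2+\frac4n\qquad\text{if }2\leq|A|\leq\frac n2.
\end{gather}
Condition on all but two of the entries in $A$. The remaining $n'\geq n/2+2$ entries of $\sigma$ form a block of length $n'$ with a random mean $\tau'$. Formula \eqref{twopoint} for this shorter block bounds the conditional expectation of the product, in absolute value, by $(\tau')^2+2/n$. Formula \eqref{twopoint} for $\sigma$ gives $\bE(\tau')^2\leq\tau^2+1/n'$. This proves \eqref{block}.

\textit{(2) A reduction.} Replacing the edges of $F(S)$ in one bundle by their complement in that bundle changes neither $\chi_{F(S)}$ nor $\partial_SF$. So we may assume that at most $n/2$ edges of each bundle are used. Since $m+4/n\leq r$, the same replacement and \eqref{block} show that any odd number of labels from one lower bundle has a product whose expectation is at most $r$ in absolute value. The lower bundles are independent, so every even-sized set $F'$ of lower edges at $S$ satisfies
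\begin{gather}\label{loweronly}
|\bE\chi_{F'}|\leq r^{|\partial F'|}.
\end{gather}
We now distinguish cases by the number of upper edges in $F(S)$.

\textit{(3) No upper edge.} Here \eqref{loweronly} gives the bound $m$ for a lower pair. Otherwise $|\partial_SF|\geq4$, and it gives $m^2\leq\rho^2\leq b$.

\textit{(4) One upper edge.} Let this edge belong to the bundle $(S,j,\ell)$, and let $F'$ consist of the other edges of $F(S)$. For $i\in S$, let $e_i$ be edge number $\ell_i$ of the bundle from $S$ to $i$. Conditioning on the lower labels gives
\begin{gather*}
\bE\chi_{F(S)}=\frac sk\sum_{i\in S}\bE\chi_{F'+\{e_i\}},\qquad\partial(F'+\{e_i\})=\partial_SF+\{i,j\}.
\end{gather*}
By \eqref{loweronly}, the $i$-th term has absolute value at most $m$ unless $\partial_SF=\{i,j\}$. For a mixed pair we obtain the bound $\frac sk(1+(k-1)m)=\rho$. Otherwise we obtain $sm\leq s\rho=b$.

\textit{(5) At least two upper edges.} Condition on the lower labels. If some upper bundle contains two or more edges of $F(S)$, then \eqref{block} bounds the conditional expectation by $(\tau^{S,\ell})^2+4/n$ for some $\ell$. Otherwise two upper bundles contain exactly one edge each, and the bound is $|\tau^{S,\ell}\tau^{S,\ell'}|$ for some $\ell,\ell'$. For every $\ell$,
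\begin{gather*}
\bE(\tau^{S,\ell})^2=\frac{s^2}{k}\big(1+(k-1)r^2\big)=b.
\end{gather*}
In both cases $|\bE\chi_{F(S)}|\leq b+4/n$. By \eqref{chain}, this is enough for every possible boundary.\qed

\end{document}
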